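\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opts}{\operatorname{opt_{std}}}
\newcommand{\optb}{\operatorname{opt_{bandit}}}
\newcommand{\e}{\operatorname{\mathbf{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The memory price of bandit feedback for mistake-bounded online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online classification with $k$ labels, replacing the correct label by a yes or no
answer multiplies the number of mistakes of a deterministic learner by
$\Theta(k\ln k)$ in the worst case. The reductions behind this bound keep
exponentially many copies of a standard learner. We ask how much memory bandit
feedback really costs.

Suppose that a class can be learned in the standard model with $M$ mistakes and $S$
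bits of memory. We show that it has a deterministic bandit learner with the optimal
number of mistakes and $O((k^2\ln k)M^2S)$ bits, and a randomized bandit learner with
$O(Mk\ln k)$ expected mistakes and $O((k\ln k)M^2S)$ bits, whatever the size of the
domain.

We also prove unconditional lower bounds. Deterministic learners can need
$\Omega(k^2S)$ bits when $M=O(\ln k)$, and randomized learners can need
$\Omega((k\ln k)S)$ bits when $M=O(1)$, even if they may make any prescribed
polynomial number of mistakes. Thus the memory price of bandit feedback has exponent
exactly $2$ in $k$ for deterministic learners and exactly $1$ for randomized learners.
\end{abstract}

\noindent {\bf Keywords}: online learning, bandit feedback, mistake-bound model,
memory lower bounds

\section{Introduction}

Let $F$ be a class of functions from a set $X$ to a set $Y$ of $k\ge2$ labels. In
mistake-bounded learning \cite{ls,almw}, a learner receives inputs $x\in X$ one at a
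time and guesses $f(x)$ for a hidden target $f\in F$. In the \emph{standard model} it
then sees $f(x)$. In the \emph{bandit model} it only sees whether the guess was right.
Write $\opts(F)$ and $\optb(F)$ for the best worst-case numbers of mistakes of
deterministic learners in the two models.

Sharpening a bound of Auer and Long \cite{al}, Long \cite{long} proved that
\begin{equation}\label{long}
\optb(F)\le(1+o(1))(k\ln k)\opts(F),
\end{equation}
where the $o(1)$ depends only on $k$. Long's lower bound, whose proof was repaired by
Geneson \cite{gen}, shows that linear functions modulo a prime attain this ratio
asymptotically. See also \cite{gt}. For randomized learners the ratio is $\Theta(k)$, by
Filmus, Hanneke, Mehalel and Moran \cite{fhmm}.

The upper bounds are proved by splitting a standard learner into one copy for each
label that it might have been shown. If the learner makes $M$ mistakes, this can create
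about $k^M$ copies. One could store the past inputs instead, but an input may be far
longer than the memory of the standard learner. So these proofs do not tell us whether
a class that is learnable with little memory remains so under bandit feedback.

We measure memory as in Raz \cite{raz16}. A learner \emph{with $S$ bits} has at most
$2^S$ states. Its guess is a function of its state and the current input, and its next
state is a function of these, the guess and the feedback. Computation within a round is
free. A randomized learner may also use fresh random bits in each round, and we count
its expected number of mistakes on a target fixed in advance. Standard learners are
always deterministic in this paper.

Suppose that $F$ has a standard learner with $M$ mistakes and $S$ bits. We prove the
following bounds on the worst-case factor by which bandit feedback multiplies $S$.
\begin{center}
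\begin{tabular}{l|l|l}
bandit learner & upper bound & lower bound\\ \hline
deterministic & $O(M^2k^2\ln k)$ & $\Omega(k^2)$, with $M=O(\ln k)$\\
randomized & $O(M^2k\ln k)$ & $\Omega(k\ln k)$, with $M=O(1)$
\end{tabular}
\end{center}
The deterministic learner in the upper bound makes at most $\optb(F)$ mistakes
(Theorem~\ref{upper}). The lower bounds allow any prescribed polynomial number of
mistakes, with $M$ proportional to its degree (Theorems~\ref{det} and~\ref{rand}). So
randomization, which saves only a factor $\ln k$ in the worst-case price in mistakes,
saves a factor $k^{1-o(1)}$ in the worst-case price in memory.

Linear functions cannot give the quadratic lower bound. One of their inputs takes only
$\log_2|F|\le S$ bits, so storing every mistake costs $O(Mk\ln k)S$ bits. We use classes
in which an input consists of $k$ score functions and the label is the index of the
highest score. A correct label says that one particular score is high, and only that
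score function has to be remembered. A \emph{no} only says that one of $k-1$ rivals
won. We show that a deterministic learner can do little better than to remember all
the rivals in each of its roughly $k$ times more numerous mistakes.

Geneson, Li and Tang \cite{glt} studied these models with a cap on arithmetic
operations, and Woodruff, Zhang and Zhou \cite{wzz} proved memory lower bounds for
deterministic prediction with expert advice. The closest work to our lower bounds
concerns learning from random examples. We use the method of Raz \cite{raz17},
developed in \cite{boy,grt}, which truncates the posterior and follows a high moment
of its correlation with a test function. Garg, Kothari, Liu and Raz \cite{gklr} used it
to gain a factor $1/\varepsilon$ in memory when binary labels have bias $\varepsilon$.
The optimal factor $1/\varepsilon^2$ was obtained recently \cite{lpn1,lpn2}. We need a
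similar passage from the maximum of a likelihood ratio to its variance, for inputs with
$k$ separately stored parts, and we prove it from scratch in Lemma~\ref{main}. The
results on noisy binary labels do not compare the two kinds of feedback, which coincide
when $k=2$.

\section{Upper bounds}

Throughout this section, $F$ has a standard learner with at most $M\ge1$ mistakes and
$S\ge1$ bits. A \emph{level set} is a set $F_{x,y}=\{f\in F:f(x)=y\}$. The first lemma
shows that the states of the standard learner give every level set a short name, even
if $X$ is infinite. The alternating chains in its proof resemble the nested differences
of Helmbold, Sloan and Warmuth \cite{hsw}.

\begin{lem}\label{level}
The class $F$ has at most $2^{(k-1)(MS+M+1)}$ distinct level sets.
\end{lem}

\begin{proof}
For a state $v$, let $C_i(v)$ be the set of $f\in F$ for which some sequence of $i$
examples labeled by $f$, all of them mistakes, takes the learner from its initial state
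$v_0$ to $v$. Then $C_0(v_0)=F$, and $C_{M+1}(v)$ is empty for every $v$.

Fix $x$ and labels $y\ne y'$. For $i=0,\dots,M$, choose $y_i\in\{y,y'\}$ different from
the guess on $x$ in state $v_i$, and let $v_{i+1}$ be the state that follows $v_i$ on
the example $(x,y_i)$. For $f\in F$, let $i(f)\le M$ be the least $i$ with
$f\notin C_{i+1}(v_{i+1})$. For $i=i(f)$ we have $f\in C_i(v_i)$, so $f(x)=y_i$ would
imply $f\in C_{i+1}(v_{i+1})$. Hence $f(x)\ne y_{i(f)}$.

It follows that $A_{y'}=\{f:y_{i(f)}=y'\}$ contains $F_{x,y}$ and is disjoint from
$F_{x,y'}$. Therefore $F_{x,y}=\bigcap_{y'\ne y}A_{y'}$. The sets $C_i(v)$ do not depend
on $x$, so each $A_{y'}$ is determined by the states $v_1,\dots,v_M$ and the $M+1$ bits
that say whether $y_i=y'$.
\end{proof}

For $V\subseteq F$, let $d(V)$ be the Littlestone dimension \cite{ls} of the binary
functions $(x,y)\mapsto\one[f(x)=y]$ with $f\in V$. This is the greatest depth of a
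complete binary tree of questions ``is $f(x)=y$?'' in which every branch is consistent
with a member of $V$. Put $d(\emptyset)=-1$. The next lemma is a known counting argument
(compare \cite{bps,sbg}).

\begin{lem}\label{dim}
We have $d(F)\le4M\ln(2k)$.
\end{lem}

\begin{proof}
Take such a tree of depth $d$. For each branch, choose a consistent $f$ and run the
standard learner on the inputs along the branch, labeled by $f$. The positions of the
mistakes and their correct labels allow us to replay the run and recover the branch.
Thus $2^d\le\sum_{i\le M}\binom di k^i\le(2k)^M\sum_i\binom di2^{-i}=(2k)^M(3/2)^d$.
The claim follows since $\ln(4/3)>1/4$.
\end{proof}

We now combine Lemma~\ref{level} with two familiar strategies. The first is the bandit
version of the standard optimal algorithm \cite{dsbs}. The second explores as in the
one-versus-rest algorithm of \cite{bey}.

\begin{thm}\label{upper}
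Suppose that $F$ has $k$ labels and a standard learner with at most $M\ge1$ mistakes
and $S\ge1$ bits. Then $F$ has
\begin{enumerate}
\item[(a)] a deterministic bandit learner with at most $\optb(F)$ mistakes and at most
$3kMS\optb(F)\le(3+o(1))(k^2\ln k)M^2S$ bits, and
\item[(b)] a randomized bandit learner with at most $4Mk\ln(2k)$ expected mistakes, even
on adaptively chosen inputs, and at most $12k\ln(2k)M^2S$ bits.
\end{enumerate}
\end{thm}

\begin{proof}
Both learners maintain a set $V$ that contains the target, starting with $V=F$. An
update intersects $V$ with a level set or its complement, and the state is the list of
updates. By Lemma~\ref{level}, each entry of the list, possibly blank, fits in
$(k-1)(MS+M+1)+2\le3kMS$ bits.

(a) Put $\optb(\emptyset)=-1$. For every $x$ there is a $y$ with
$\optb(V\setminus F_{x,y})<\optb(V)$. Otherwise an adversary could present $x$, answer
\emph{no}, and then force $\optb(V)$ further mistakes. The learner guesses such a $y$,
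and removes $F_{x,y}$ from $V$ if the answer is \emph{no}. There are at most $\optb(F)$
mistakes and updates. Now apply \eqref{long} and $\opts(F)\le M$.

(b) If some $y$ has $d(V\cap F_{x,y})=d(V)$, the learner guesses $y$, and removes
$F_{x,y}$ from $V$ if the answer is \emph{no}. This lowers $d(V)$, since the two answers
to a question cannot both preserve the dimension. If there is no such $y$, the learner
guesses a uniformly random $y$, and intersects $V$ with $F_{x,y}$ if the answer is
\emph{yes}. This also lowers $d(V)$. So there are at most $d(F)$ updates. Every mistake
in a round of the first kind causes an update, and every round of the second kind
causes one with conditional probability $1/k$. The expected number of mistakes is
therefore at most $kd(F)$, and Lemma~\ref{dim} gives both bounds.
\end{proof}

\section{Lower bounds}

From now on $k$ exceeds a sufficiently large absolute constant, and $n$ is an integer
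with $6\le n\le k^{1/4}$. We make no attempt to optimize constants. Put
\[
N=k^n,\qquad G=N^{10^6},
\]
and let $U$ be a set of size $G^3$. For real functions $g,h$ on $U$, let $\ip gh$ be
the average of $gh$ over $U$.

Fix an integer $1\le D\le\ln k$ and a distribution $\pi$ on $\Omega=\{0,\dots,D\}$ with
$\pi(0)\ge1-k^{-1/2}$. For each $t\in[N]$ and $j\in[k]$ we will choose a \emph{pool}
$P_{t,j}$ of $G$ functions $s:U\to\Omega$, called \emph{tables}. We regard the
$NkG\le G^2$ tables as distinct objects. Let $X$ be the set of $k$-tuples whose entries
are tables or the zero function. Our class is $F=\{f_a:a\in U\}$, where
\[
f_a(s_1,\dots,s_k)=\text{the least $j\in[k]$ that maximizes }s_j(a).
\]
Let $X_t=P_{t,1}\times\dots\times P_{t,k}$.

In each round we will multiply the weight of every $a\in U$ by a number that vanishes
when $a$ is inconsistent with the feedback. To describe these multipliers, fix $\eta$
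with $k^{-2}\le\eta\le k^{-1}$ and put
\[
R=\frac{60\ln N}{\eta},\qquad\text{so that }60\le R\le N/k.
\]
Let $\omega_1,\dots,\omega_k$ be independent with distribution $\pi$. A \emph{rule} is a
function $\ell:\Omega^k\to[0,N]$ of one of the following two kinds.
\begin{itemize}
\item A \emph{sum rule} with pivot $y\in[k]$ has the form
$\ell=1+\phi_y(\omega_y)+\sum_{j\ne y}\phi_j(\omega_y,\omega_j)$, with $|\phi_j|\le N$
for all $j$. We require $\e\phi_y=0$ and $\phi_y\le\eta/100$. For $j\ne y$ we require
that $\phi_j$ has mean zero for each value of $\omega_y$, and that
$\e\phi_j^2\le\eta/2000$.
\item A \emph{product rule} has the form $\ell=\prod_j(1+\phi_j(\omega_j))$, with
$\e\phi_j=0$ and $-1\le\phi_j\le10^4\eta$.
\end{itemize}
Fix a family of at most $k$ rules. Given $z=(s_1,\dots,s_k)\in X_t$, we view $\ell$ and
the $\phi_j$ as functions of $a\in U$ by substituting $\omega_j=s_j(a)$.

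A \emph{factor} of round $t$ is a triple $(\ell,J,z)$, where $\ell$ is a sum rule in the
family with pivot $y$, $J$ is a nonempty subset of $[k]\setminus\{y\}$, and $z\in X_t$.
It has \emph{size} $|J|$, and it defines the function
\[
m=\max\Big(0,\,1+2\sum_{j\in J}\phi_j\Big)\le N^2
\]
on $U$. This function depends only on the tables $s_j$ with $j\in J\cup\{y\}$. A
\emph{list} $\sigma$ is a sequence of factors from strictly decreasing rounds. Write
$|\sigma|$ for the sum of their sizes and $w_\sigma$ for the product of their functions.

\begin{lem}\label{tables}
Let $u=\lceil12\log_kG\rceil$ and $e_{s,\omega}=\one[s=\omega]-\pi(\omega)$. The tables
can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] For every pool, $a\in U$ and $\omega\in\Omega$, the fraction of tables $s$ in
the pool with $s(a)=\omega$ is within $G^{-1/3}$ of $\pi(\omega)$.
\item[(ii)] For distinct tables $s,s'$ and every $\omega$, we have
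$|\ip{e_{s,\omega}}{e_{s',\omega}}|\le1/G$.
\item[(iii)] No $u$ tables are all nonzero at each of $u$ common points of $U$.
\item[(iv)] For every list with $|\sigma|\le6R+k$, the average of
$\min(w_\sigma,N^{17})^2$ over $U$ is at most $N^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose all values of all tables independently from $\pi$. Parts (i) and (ii) consist of
$G^{O(1)}$ conditions. By Hoeffding's inequality, each fails with probability at most
$2\exp(-G^{1/3})$. Part (iii) fails with probability at most
$(G^2G^3)^uk^{-u^2/2}\le G^{-u}$.

For (iv), fix $\sigma$ and $a$. Within a factor, the values $\phi_j(a)$ have mean zero
and are uncorrelated. Different factors use different pools, so they are independent.
Thus
\[
\e w_\sigma(a)^2\le\prod\Big(1+\frac{4|J|\eta}{2000}\Big)
\le\exp\Big(\frac{\eta(6R+k)}{500}\Big)\le N.
\]
The values at different points of $U$ are independent, so Hoeffding's inequality bounds
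the failure probability for $\sigma$ by $\exp(-G^3/N^{68})$. There are at most
$(1+k2^kG^k)^N\le\exp(N^3)$ lists. A union bound finishes the proof.
\end{proof}

Fix tables with these properties. We first check that $F$ is easy to learn in the
standard model.

\begin{lem}\label{std}
The class $F$ has a standard learner with $O(Dn)$ mistakes and $O(n^2\ln k)$ bits.
\end{lem}

\begin{proof}
The learner stores some tables $s$, each with a positive lower bound on $s(a)$, where
$f_a$ is the target. Let $V$ be the set of points that satisfy these bounds. On input
$(s_1,\dots,s_k)$, it computes $d_j=\min_{a'\in V}s_j(a')$ and guesses the least $j$
that maximizes $d_j$.

Suppose that the true label is $y$. We have $d_j\le s_j(a)$ for all $j$, so if
$d_y=s_y(a)$, then the guess is $y$. After a mistake the learner can therefore record
$s_y(a)\ge d_y+1$. This removes at least one point from $V$.

The learner never stores $2u$ tables. Otherwise, the mistakes that introduced the last
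$u$ of them would remove $u$ distinct points at which the first $u$ are all nonzero,
contrary to Lemma~\ref{tables}(iii). Each table accounts for at most $D$ mistakes. So
there are fewer than $2uD$ mistakes and at most $(G^2D+1)^{2u}$ states. Finally,
$u=O(n)$ and $\ln G=O(n\ln k)$.
\end{proof}

The next lemma plays the role of the Chebyshev estimate in \cite{long,gen}. It says
that a bounded function on $U$ is correlated with very few tables.

\begin{lem}\label{cheb}
Let $\nu:U\to[0,N^{26}]$, and let $\phi:U\times\Omega\to[-N,N]$ satisfy
$\sum_\omega\pi(\omega)\phi(a,\omega)=0$ for every $a$. Each pool contains at most
$N^{72}$ tables $s$ with $|\ip{\nu}{\phi(\cdot,s(\cdot))}|>N^{-8}$.
\end{lem}

\begin{proof}
For fixed $\omega$, the Gram matrix of the functions $e_{s,\omega}$ from one pool has
absolute row sums at most $2$ by Lemma~\ref{tables}(ii). Hence
$\sum_s\ip h{e_{s,\omega}}^2\le2\ip hh$ for every $h$. We have
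$\phi(a,s(a))=\sum_\omega\phi(a,\omega)e_{s,\omega}(a)$, so the Cauchy--Schwarz
inequality gives
$\sum_s\ip{\nu}{\phi(\cdot,s(\cdot))}^2\le2|\Omega|^2N^{54}\le N^{56}$.
\end{proof}

We want to show that weight is very unlikely to collect on any fixed small set. Fix
$B\subset U$ with $|B|=N^{-8}|U|$. Define a \emph{test function} $g_\sigma$ for each
list as follows. For the empty list, $g_\sigma=\one_B$. Appending a factor with function
$m$ changes $g_\sigma$ to $\min(g_\sigma m,N^{17})$. By induction,
\begin{equation}\label{test}
0\le g_\sigma\le\one_B\min(w_\sigma,N^{17}).
\end{equation}
The purpose of the factors is to handle tables that raise the weight of a test function
unusually fast. We build such tables into the test function at double strength. The new
test function then overestimates the weight by enough to pay for a union bound.

\begin{lem}\label{step}
Let $L:U\to[0,N^8]$, and let $z$ be uniformly random in $X_t$.
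\begin{enumerate}
\item[(a)] With probability at least $1-N^{-3}$, every rule $\ell$ in the family
satisfies $\ip L\ell\ge\ip L1-N^{-3}$.
\item[(b)] If $|\sigma|\le6R$ and all rounds of $\sigma$ are greater than $t$, then
\[
\e\max_\ell\ip{L\ell}{g_\sigma}^R\le N^{-3R}+(1+N^{-2})\ip L{g_\sigma}^R
+2\sum_{\ell,J}N^{-10|J|}\e\ip L{g_{\sigma,(\ell,J,z)}}^R.
\]
The sum is over all $\ell$ and $J$ that can occur in a factor.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\nu:U\to[0,N^{25}]$ and fix a rule $\ell$. For a sum rule, call $s_j$
\emph{special} if $|\ip\nu{\phi_j}|>N^{-8}$. For a product rule, call $s_j$ special if
$|\ip{\nu\prod_{i<j}(1+\phi_i)}{\phi_j}|>N^{-8}$, and note that the partial products are
at most $\exp(10^4)\le N$. Reveal the tables one at a time, with the pivot first for a
sum rule and in increasing order for a product rule. By Lemma~\ref{cheb}, each is
special with conditional probability at most $N^{72}/G$. So the number $c_\ell$ of
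special tables satisfies
\begin{equation}\label{few}
\e N^{600000c_\ell}\le(1+N^{600072}/G)^k\le1+N^{-5}.
\end{equation}
If $c_\ell=0$, then $|\ip\nu\ell-\ip\nu1|\le kN^{-8}$. Taking $\nu=L$ proves (a), since
$k^2N^{72}/G\le N^{-3}$.

For (b), take $\nu=Lg_\sigma$ and put $Z=\ip\nu1$. If $Z<N^{-4}$, then
$\ip\nu\ell\le N^{-3}$ for every rule, and we are done. Assume that $Z\ge N^{-4}$. For a
sum rule, call an index $j$ \emph{heavy} if $\ip\nu{\phi_j}>\eta Z$. The pivot is never
heavy. We split the rules into two cases, depending on $z$.

First, suppose that $\ell$ is a product rule or a sum rule with no heavy index. A table
that is not special adds at most $N^{-8}$ to the weight. A special table adds at most
$\eta Z$ in a sum rule, and multiplies the current weight by at most $1+10^4\eta$ in a
product rule. Either way, $\ip\nu\ell\le(Z+kN^{-8})\exp(10^4\eta c_\ell)$. Since
$Rk\le N$, we get
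\[
\ip\nu\ell^R\le Z^R\exp(N^{-3})N^{600000c_\ell}.
\]
By \eqref{few}, the expected maximum of $N^{600000c_\ell}$ over all the rules is at most
$1+kN^{-5}$. This case therefore contributes at most $(1+N^{-2})Z^R$.

Next, suppose that $\ell$ is a sum rule with pivot $y$ whose set $J$ of heavy indices is
nonempty. Put $h=Z^{-1}\sum_{j\in J}\ip\nu{\phi_j}$, so $h\ge\eta|J|$. Let $c_{\ell,J}$
count the special tables with indices outside $J\cup\{y\}$. Then
\[
\ip\nu\ell\le Z\big(1+h+\eta/100+\eta c_{\ell,J}+kN^{-4}\big)
\le Z(1+h)\exp(\eta/50+\eta c_{\ell,J}).
\]
Let $m$ be the function of the factor $(\ell,J,z)$, and let
$g'=g_{\sigma,(\ell,J,z)}$. By \eqref{test} and Lemma~\ref{tables}(iv), the functions
$g_\sigma m$ and $g'$ differ on at most an $N^{-32}$ fraction of $U$. Since
$Lg_\sigma m\le N^{27}$,
\[
\ip L{g'}\ge\ip\nu m-N^{-5}\ge Z(1+2h)-N^{-5}\ge Z(1+3h/2).
\]
The ratio $(1+h)/(1+3h/2)$ decreases in $h$, and $\eta|J|\le1$, so this ratio is at most
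$1-\eta|J|/5$. Combining these bounds gives
$\ip\nu\ell\le\ip L{g'}\exp(\eta c_{\ell,J}-\eta|J|/6)$, that is,
\[
\ip\nu\ell^R\le N^{-10|J|}N^{60c_{\ell,J}}\ip L{g'}^R.
\]
The right side is defined and nonnegative for every pair $(\ell,J)$, whether or not $J$
is the heavy set, so we may sum it over all pairs. For a fixed pair, $g'$ depends only
on the tables indexed by $J\cup\{y\}$. Conditioned on these tables, the expectation of
$N^{60c_{\ell,J}}$ is at most $2$, as in \eqref{few}. This gives the last term in (b).
\end{proof}

A \emph{program} starts in a fixed state $V_0$ and runs for $N$ rounds. In round $t$ it
receives an independent uniformly random $z_t\in X_t$. From $t$, $V_{t-1}$, $z_t$ and
fresh random bits, it chooses a new state $V_t$ and a rule from the family. Let $\ell_t$
be this rule, viewed as a function on $U$ through $z_t$. The next lemma says that a
program with few states loses almost none of the weight.

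\begin{lem}\label{main}
Suppose that a program has at most $N^{R/4}=\exp(15(\ln N)^2/\eta)$ states. Then for
every set $E$ of states,
\[
\e\Big(\one[V_N\in E]\,\ip{\ell_1\cdots\ell_N}{1}\Big)\ge\Pr(V_N\in E)-\frac3N.
\]
\end{lem}

\begin{proof}
Define functions on $U$, determined by $V_t$, by $K_0=L_0=1$ and
\[
K_t=\e(L_{t-1}\ell_t\mid V_t),\qquad L_t=\min(K_t,N^8).
\]
Then $K_t\le N^9$. Given $V_{t-1}$, the pair $(\ell_t,V_t)$ is independent of the earlier
rounds, so induction gives $L_t\le\e(\ell_1\cdots\ell_t\mid V_t)$.

We claim that for every fixed $B$, every $0\le t\le N$, and every list $\sigma$ whose
rounds are all greater than $t$,
\begin{equation}\label{moment}
\e\ip{K_t}{g_\sigma}^R\le(2t+1)N^{5|\sigma|-3R}.
\end{equation}
If $|\sigma|>6R$, this holds because $\ip{K_t}{g_\sigma}\le N^{26}$. For the other lists
we use induction on $t$. When $t=0$, the Cauchy--Schwarz inequality, \eqref{test} and
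Lemma~\ref{tables}(iv) give $\ip1{g_\sigma}\le(N^{-8}N^2)^{1/2}=N^{-3}$. When $t\ge1$,
Jensen's inequality bounds the left side by $\e\ip{L_{t-1}\ell_t}{g_\sigma}^R$. Apply
Lemma~\ref{step}(b) for each value of $V_{t-1}$. The test functions in that lemma do not
depend on $V_{t-1}$, and $z_t$ is independent of $V_{t-1}$. The induction hypothesis and
$L_{t-1}\le K_{t-1}$ therefore give the bound
\[
N^{-3R}+(2t-1)N^{5|\sigma|-3R}\Big(1+N^{-2}+2\sum_{\ell,J}N^{-5|J|}\Big).
\]
The sum is at most $k((1+N^{-5})^k-1)\le N^{-3}$, and \eqref{moment} follows.

Next we bound the weight lost in passing from $K_t$ to $L_t$. Let $v$ be a state with
$\Pr(V_t=v)\ge N^{-R/2}$, and let $K$ be the value of $K_t$ at $v$. Choose $B$ to consist
of the $N^{-8}|U|$ points where $K$ is largest. By \eqref{moment} for the empty list,
\[
\ip K{\one_B}^R\le N^{R/2}(2N+1)N^{-3R}\le N^{-2R}.
\]
So the average of $K$ on $B$ is at most $N^6$, and $K\le N^6$ outside $B$. Tru```

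I need to continue the same document without a break in the proof, so here is the rest, starting from the sentence that was cut.

```latex
So the average of $K$ on $B$ is at most $N^6$, and $K\le N^6$ outside $B$. Truncation at
$N^8$ thus affects only $B$, and it loses at most $\ip K{\one_B}\le N^{-2}$. The
remaining states have total probability at most $N^{-R/4}\le N^{-15}$, and each loses at
most $N^9$. Hence $\e\ip{K_t-L_t}1\le2N^{-2}$.

Let $\Delta_t=\e\max(0,1-\ip{L_t}1)$, so $\Delta_0=0$. By the last bound, Jensen's
inequality and Lemma~\ref{step}(a),
\[
\Delta_t\le2N^{-2}+\e\max(0,1-\ip{L_{t-1}}{\ell_t})
\le2N^{-2}+\Delta_{t-1}+2N^{-3}.
\]
So $\Delta_N\le3/N$. The left side of the lemma is at least
$\e(\one[V_N\in E]\ip{L_N}1)\ge\Pr(V_N\in E)-\Delta_N$.
\end{proof}

We can now prove the main lower bound. When the learner guesses $y$, we give weight to
a target for each rival that beats $y$. Averaging over the $k-1$ rivals makes the
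variance contributed by each of them roughly $k^{-2}$.

\begin{thm}\label{det}
There are absolute constants $c,C>0$ with the following property. For all integers
$k\ge C$, $6\le n\le k^{1/4}$ and $4\le D\le\ln k$, there is a finite class $F$ with $k$
labels that has a standard learner with at most $CDn$ mistakes and
$S=\lceil Cn^2\ln k\rceil$ bits, while every deterministic bandit learner for $F$ with
fewer than $k^n$ mistakes uses at least
\[
c\,k^{2-2/D}\,\frac{\ln k}{D}\,S
\]
bits. For $D=\lfloor\ln k\rfloor$ this is $\Omega(k^2S)$.
\end{thm}

\begin{proof}
Define $\pi$ by $\Pr(\omega\ge d)=p_d=k^{-1/2-2(d-1)/D}$ for $1\le d\le D$. Then
$k^{-5/2}\le p_D\le k^{-2}$. Put $\theta=1/(1-p_D)$ and
\[
\psi(\omega,\omega')=
\begin{cases}
1&\text{if }\omega=0,\\
\one[\omega'>\omega]/p_{\omega+1}&\text{if }0<\omega<D,\\
0&\text{if }\omega=D.
\end{cases}
\]
The mean of $\psi(\omega,\cdot)$ is $\one[\omega<D]$. For each $y\in[k]$, let
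\[
\ell^y=\frac{\theta}{k-1}\sum_{j\ne y}\psi(\omega_y,\omega_j).
\]
Then $\ell^y=1+\sum_j\phi_j$, where $\phi_y=\theta\one[\omega_y<D]-1\le2k^{-2}$ and
$\phi_j=\frac\theta{k-1}(\psi(\omega_y,\omega_j)-\one[\omega_y<D])$ for $j\ne y$. For
$j\ne y$ we have
\[
\e\phi_j^2\le\frac{\theta^2}{(k-1)^2}\sum_{d=1}^{D-1}\frac{p_d}{p_{d+1}}
\le2Dk^{2/D-2}.
\]
So the $\ell^y$ form a family of $k$ sum rules with $\eta=4000Dk^{2/D-2}$, which lies in
$[k^{-2},k^{-1}]$. Let $F$ be the resulting class. Lemma~\ref{std} gives the standard
learner.

Call $z\in X_t$ \emph{bad} if its $k$ tables all vanish at a common point of $U$. By
Lemma~\ref{tables}(i) and $\ln N\le k^{1/4}\ln k$, a random $z$ is bad with probability
at most $G^3(1-k^{-1/2}/2)^k\le N^{-2}$.

Given a deterministic bandit learner with $S'$ bits, form a program as follows. In
round $t$ it presents $z_t$ to the learner, obtains a guess $y$, answers \emph{no}, and
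chooses the rule $\ell^y$. It uses one extra bit to record whether a bad input has
occurred.

Suppose that $2^{S'+1}\le N^{R/4}$, and apply Lemma~\ref{main} to the set of states that
record no bad input. We obtain inputs $z_1,\dots,z_N$, none of them bad, and a point $a$
with $\ell_t(a)>0$ for all $t$. Consider any of these rounds, with guess $y$. Some $j$
has $s_j(a)>s_y(a)$. If $s_y(a)=0$, this holds because the input is not bad, and
otherwise it holds because $\ell^y(a)>0$. So all $N$ answers are truthful for the target
$f_a$, and the learner makes $N=k^n$ mistakes.

A learner with fewer mistakes must therefore have
\[
(S'+1)\ln2>\frac{15(\ln N)^2}{\eta}=\frac{15}{4000}\cdot\frac{k^{2-2/D}n^2(\ln k)^2}{D},
\]
which gives the claimed bound.
\end{proof}

For this class, \eqref{long} gives $\optb(F)=O(Dnk\ln k)$, which is linear in $n$. Below
the memory threshold, the number of mistakes is exponential in $n$.

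A randomized learner can find correct labels by exploring. To prevent this, we give
almost every input the label $1$, so that exploring is expensive.

\begin{thm}\label{rand}
There are absolute constants $c,C>0$ with the following property. For all integers
$k\ge C$ and $6\le n\le k^{1/4}$, there is a finite class $F$ with $k$ labels that has a
standard learner with at most $Cn$ mistakes and $S=\lceil Cn^2\ln k\rceil$ bits, while
every randomized bandit learner with fewer than $c(k\ln k)S$ bits makes at least
$k^{n/2}/6$ expected mistakes on some fixed target and input sequence.
\end{thm}

\begin{proof}
Take $D=1$, $\pi(1)=p=4000/k$ and $\eta=1/k$. We use the two rules
\[
\ell^+=\prod_{j=2}^k\frac{1-\omega_j}{1-p},\qquad
\ell^-=\frac1{k-1}\sum_{j=2}^k\frac{\omega_j}p.
\]
The first is a product rule, since $p/(1-p)\le10^4\eta$. The second is a sum rule with
pivot $1$ and $\phi_1=0$, since its other terms have variance at most
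$1/(p(k-1)^2)\le\eta/2000$. Let $F$ be the resulting class. Again Lemma~\ref{std} gives
the standard learner.

The adversary chooses $a\in U$ uniformly. Independently, it gives each of $N$ rounds the
sign $-$ with probability $N^{-1/2}$ and the sign $+$ otherwise. In a round $t$ with sign
$\pm$, it draws $z_t=(s_1,\dots,s_k)\in X_t$ with probability proportional to
$\ell^\pm(a)$, and presents $(0,s_2,\dots,s_k)$. The true label is $1$ exactly in the
rounds with sign $+$. By Lemma~\ref{tables}(i), the average of $\ell^\pm(a)$ over $X_t$ is
within $N^{-2}$ of $1$.

Given a learner with $S'$ bits, form a program that draws the signs in the same way and
chooses the corresponding rules. It simulates the learner on $(0,s_2,\dots,s_k)$ and
counts the answers \emph{no}. In a round with sign $+$, it answers \emph{yes} exactly
when the guess is $1$. In a round with sign $-$, it answers \emph{no} if the guess is
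$1$, and otherwise stops the simulation for good while continuing to choose rules. This
program has at most $2^{S'+1}(N+1)$ states.

Let $b=\lfloor\sqrt N/4\rfloor$, and let $E$ be the set of states with count at least
$b$. On uniformly random inputs, the sign of a round is independent of the past and of
the guess in that round. So the probability that one of the first $b$ guesses other than
$1$ falls in a round with sign $-$ is at most $1/4$. By Chebyshev's inequality, the
probability of fewer than $b$ rounds with sign $-$ is at most $2/\sqrt N$. If neither
event occurs, the count reaches $b$, whether or not the simulation stops. Hence
$\Pr(V_N\in E)\ge3/4-2/\sqrt N$.

Now run the program on the adversary's signs and inputs. Its answers are then truthful,
so the count is at most the learner's number of mistakes. Given $a$, the law of this run
has density at least $(1+N^{-2})^{-N}\ell_1(a)\cdots\ell_N(a)$ with respect to the law of
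the run on uniform inputs. If $2^{S'+1}(N+1)\le\exp(15k(\ln N)^2)$, then
Lemma~\ref{main} shows that the learner makes at least $b$ mistakes with probability at
least
\[
(1+N^{-2})^{-N}\Big(\frac34-\frac2{\sqrt N}-\frac3N\Big)\ge0.7.
\]
The condition on $S'$ holds when $S'<c(k\ln k)S$, and $0.7b\ge\sqrt N/6$. The adversary's
choices do not depend on the guesses, so we can fix them by averaging.
\end{proof}

Theorems~\ref{upper} and~\ref{rand} show that the memory price for randomized learners
is $\Theta(k\ln k)$ for every sufficiently large fixed $M$, with constants depending on
$M$. For deterministic learners the price is $k^2$ up to powers of $\ln k$ when $M$ is a
sufficiently large constant times $\ln k$. For fixed large $M$ it lies between
$k^{2-O(1/M)}$ and $O(k^2\ln k)$, and we do not know whether the loss in the exponent is
necessary. We also leave open the dependence on $M$. Our upper bounds contain a factor
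$M^2$, and our lower bounds do not show that any part of it is needed.

\end{document}
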